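# Auditing a Byzantine Majority With Retained Samples: A Quadratic Saving in Trusted Data for Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—When most workers in a distributed learning system may be Byzantine, the server needs some data that it can trust. Existing methods use $n_0$ trusted samples as a statistical reference, and their error cannot fall below order $n_0^{-1/2}$. We show that this barrier disappears when the trusted samples are a secret subset of the workers' own data. Suppose that $m$ workers hold $n$ samples each and that an unknown fraction $\alpha$ of them is honest. We give a polynomial-time algorithm that estimates the $d$-dimensional population gradient with error $\tilde O\big(\sqrt{d/(\alpha^2mn)}+1/\sqrt{\alpha n}+1/(\alpha n_0)\big)$. The same retained samples serve for an unlimited number of iterations. Neither convexity nor cryptography is needed. We prove that this rate is minimax optimal up to logarithmic factors for every fixed $\alpha\le 1/2$. In particular, about $\sqrt n$ retained samples give, against a Byzantine majority, the accuracy that is optimal against a constant-fraction Byzantine minority.**

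***Index Terms*—Byzantine majority, distributed gradient descent, interactive audit, minimax rate, trusted data.**

## I. Introduction

Large learning problems are commonly split among many workers, which report gradients to a server. A worker that has been taken over, called a Byzantine worker, can report anything. Throughout, there are $m$ workers with $n$ samples each, $N=mn$, and the parameter has dimension $d$.

If most workers are honest, the server can check the reports against one another. Blanchard *et al.* [2] select a report with close neighbors, and Chen *et al.* [3] use a geometric median of means. Yin *et al.* [4] study coordinate-wise rules and show that a constant fraction of attackers forces an error of order

$$\sqrt{d/N}+1/\sqrt n. \tag{1}$$

Without an honest majority, the server needs information of its own. Cao and Lai [1] give it $n_0$ clean samples and accept the reports that lie close to the gradient on those samples. Their method tolerates any number of attackers. Its guaranteed error, of order $\sqrt{d/n_0}$, is no better than what the server achieves alone, as they point out. Zeno [5], FLTrust [6] and Bant [7] score the reports against a trusted set in other ways. Charikar *et al.* [8] show that untrusted data can be reduced to a short list of estimates, from which a few verified samples select one. The strongest guarantee that we know for distributed gradient descent is due to Liu *et al.* [9]. With an honest fraction $\alpha$ and randomly placed attackers, their error is

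$$\tilde O\Big(\sqrt{\frac{d}{\alpha^2N}}+\frac1{\sqrt{\alpha n}}+\frac1{\sqrt{\alpha n_0}}\Big). \tag{2}$$

All of these methods treat the trusted set as one more sample from the population. A term of order $n_0^{-1/2}$ is then unavoidable. To reach accuracy (1), the server may need as much data as a worker has.

This paper starts from a feature of the setting of [1]. There, the server hands out the data and also selects the trusted set. It can therefore keep copies of samples that it has handed out. Such a copy lets the server check a statement about one record exactly. To shift the average of bounded records by $\varepsilon$, a worker must misreport a fraction of order $\varepsilon$ of them. About $1/\varepsilon$ secret copies will expose this, while $1/\varepsilon^2$ independent samples are needed to notice the shift.

We turn this observation into an algorithm whose error is (2) with the last term replaced by its square, $1/(\alpha n_0)$. Three difficulties arise:

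- There may be far fewer retained samples than workers.
- A check that uses little communication reveals the sample that it uses, yet training may run for arbitrarily many iterations.
- In high dimension, every worker is atypical in some direction, and the attackers can influence which directions are checked.

We place the retained samples on a hidden committee of workers and audit only when the workers disagree. A weighting scheme bounds both the number of audits and the information that they leak. We also prove lower bounds for all protocols, which determine the minimax rate for fixed $\alpha$ up to logarithmic factors.

Several ingredients have earlier sources. Checking one claimed average with $O(1/\varepsilon)$ queries by recursive splitting goes back to the interactive proofs of proximity of Rothblum *et al.* [10]; see [11] for sample-based verifiers and [12] for secret spot checks of stored data. Resolving disagreements by bisection appears in refereed delegation [13] and in interactive gradient coding [14]. Those schemes use replicated data and a server that can read any input on demand, and we have neither. Our candidate list is a variant of the filter in [15]. Our choice of thresholds is inspired by the multifilter of [16]. The leakage analysis is a description-length argument as in [17], and adaptation to $\alpha$ uses Lepski's method [18].

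Section II sets up the problem and Section III gives the algorithm. Section IV contains the upper bounds, Section V the lower bounds, and Section VI some open questions. Longer proofs are in the appendices.

## II. Model

Worker $j\in[m]$ holds $\mathcal S_j=\{X_{j,1},\dots,X_{j,n}\}$. All $N$ samples are i.i.d. from an unknown distribution. The goal is to minimize $F(\theta)=\mathbb E f(X,\theta)$ over a closed convex set $\Theta\subset\mathbb R^d$ that lies in a ball of radius $r$. We take $\nabla F=\mathbb E\nabla f$ and write

$$\nabla\overline f^{(j)}(\theta)=\frac1n\sum_{i=1}^n\nabla f(X_{j,i},\theta).$$

*Assumption 1:* For every $\theta\in\Theta$ and every unit vector $v$,

$$\mathbb E\exp\big(|\langle v,\nabla f(X,\theta)-\nabla F(\theta)\rangle|/\sigma\big)\le2 .$$

*Assumption 2:* The map $\nabla f(x,\cdot)$ is $M'(x)$-Lipschitz on $\Theta$, and $\mathbb E M'(X)\le M'$.

The server knows $\sigma$, $r$ and $M'$. We assume $m\ge2$, $d\le n$ and $3\le n_0\le n$.

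**Retained samples.** Before training, the server chooses at most $n_0$ positions $(j,i)$ at random, independently of the data. It keeps clean copies of these samples, which form $\mathcal S_0$. The samples also remain with their workers. The server reads no other sample and stores no digest of the rest of the data.

**Attackers.** The attackers collude and have unlimited computing power. They know the distribution, all $N$ samples, and every message sent to or by any worker. They may corrupt workers adaptively, and a corrupted worker sends arbitrary messages. They do not see the server's private randomness, so they do not know which positions were retained.

A worker is *honest* if it has never been corrupted. At iteration $t$ the server broadcasts $\theta_t$ and receives $g^{(j)}\in\mathbb R^d$ from worker $j$. For an honest worker, $g^{(j)}=\nabla\overline f^{(j)}(\theta_t)$. Remark 1 treats attackers that move between workers.

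We write $p<m$ for a bound on the number of corrupted workers, and $\delta\in(0,1)$ for the failure probability. Put

$$k=m-p,\qquad \alpha=\frac km,\qquad \lambda=\log\frac4{\alpha\delta},\qquad \ell=\log\frac{Nd\,(2+rM'/\sigma)}{\delta}.$$

The letters $c$ and $C$ denote positive absolute constants. Running times count real arithmetic operations and eigendecompositions.

## III. Algorithm

### A. Known $p$

With absolute constants $C_1,C_2$ fixed in the analysis, let

$$\omega=C_1\sigma\ell\sqrt{\frac{1+d/k}{n}},\qquad \varepsilon=\frac{8\omega}{\sqrt\alpha}+\frac{C_2\sigma\lambda^4\log n_0}{\alpha n_0},\qquad B=\sigma\log n_0+2\varepsilon,$$

$$q=\Big\lceil\log_2\frac4\alpha\Big\rceil,\quad h=24\log\frac{4(4/\alpha)^{q+1}}{\delta},\quad \rho=\min\Big\{1,\frac hk\Big\},\quad s=\Big\lceil\frac{2B}{\varepsilon}\log\frac{256}{\alpha^2\delta}\Big\rceil .$$

The algorithm has four parts, summarized in Table I.

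**1) Retention.** For every worker, the server privately draws $q+2$ batches of $s$ indices, all independent and uniform on $[n]$. It also puts each worker on a secret committee $\mathcal C$, independently with probability $\rho$. If $|\mathcal C|>2h/\alpha$, it discards the committee and sets $\mathcal C=\emptyset$. It retains the indexed samples of the committee members only.

**2) Audit.** An audit takes the current point $\theta$, a unit vector $v$, a threshold $a$ and a set $A$ of workers. It asks these workers to show that their data place $\langle v,\nabla F(\theta)\rangle$ above $a$. Define

$$z_{j,i}=B-\operatorname{clip}\big(\langle v,\nabla f(X_{j,i},\theta)\rangle-a\big)\in[0,2B],\qquad \bar z_j=\frac1n\sum_i z_{j,i},$$

where clip is the projection onto $[-B,B]$. The claim to be checked is $\bar z_j\le B$.

Every $j\in A$ that has an unused batch is examined with its next batch, *whether or not it is on the committee*. The following game is played in parallel for the $s$ indices $i$ of that batch.

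- Start with the interval $I=[n]$ and the budget $b=nB$.
- While $|I|>1$, split $I$ into halves $I'$ and $I''$, whose sizes differ by at most one. The worker names $b'\in[0,b]$, and any other reply is read as $0$. The server then reveals which half contains $i$. The game continues from $(I',b')$ or $(I'',b-b')$ accordingly.
- When $I=\{i\}$, the worker wins if $z_{j,i}\le b$.

A worker *passes* if it wins all $s$ games. An honest worker names $b'=\min\{b,\sum_{i\in I'}z_{j,i}\}$, so it passes whenever $\bar z_j\le B$. The server can evaluate the outcome only for committee members. Its verdict is *confirm* if at least $\rho k/4$ of them pass, and *reject* otherwise. Only this verdict is used afterwards.

**3) Probe.** A probe estimates $\langle v,\nabla F(\theta)\rangle$ for a unit vector $v$. It uses weights $u_j$, which start at $1$ and persist across all probes and iterations. A worker is *live* if $u_j>0$, and *removing* it means setting $u_j=0$. Write $u(A)=\sum_{j\in A}u_j$ and $U=u([m])$.

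Let $y_j=\langle v,g^{(j)}\rangle$. Let $y^\circ$ be a weighted median, so that the workers strictly on either side of it have weight at most $U/2$. If on each side fewer than $k/2$ live workers are farther than $3(q+1)\varepsilon$ from $y^\circ$, return $y^\circ$.

Otherwise, suppose that the upper side has at least $k/2$ such workers. For the lower side, negate $v$, the $y_j$ and $y^\circ$ during this step. Put

$$a_i=y^\circ+3i\varepsilon,\qquad A_i=\{j\text{ live}:y_j>a_i\}.$$

Take the first $i\in[q]$ with $u(A_i)\le2u(A_{i+1})$, and audit $A_i$ at threshold $a_i$.

- On *confirm*, remove every worker with $y_j\le y^\circ$.
- On *reject*, remove $A_{i+1}$ and double the weights in $A_i\setminus A_{i+1}$.

Then restart the probe with the new weights.

**4) Aggregation.** From all $m$ reports, the server computes candidates $c_1,\dots,c_m$ by the spectral filter in Appendix B. It probes every direction $v=(c_i-c_j)/\|c_i-c_j\|$ with $c_i\ne c_j$, and obtains values $y^\circ(v)$. The estimate $G(\theta)$ is a candidate $c$ that minimizes $\max_v|\langle v,c\rangle-y^\circ(v)|$.

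**TABLE I. Server algorithm with known $p$**

| Step | Action |
|---|---|
| Setup | Draw the indices and the committee. Retain $\mathcal S_0$. Set all $u_j=1$ and choose $\theta_0\in\Theta$. |
| 1 | Broadcast $\theta_t$ and collect $g^{(1)},\dots,g^{(m)}$. |
| 2 | Compute the candidates. |
| 3 | Probe the directions between candidates, with audits when required. |
| 4 | Select $G(\theta_t)$. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta G(\theta_t))$ and return to Step 1. |

Here $\Pi_\Theta$ is the Euclidean projection and $\eta$ is the step size.

### B. Unknown $p$

For $i=1,\dots,\lceil\log_2m\rceil$, the server runs an independent copy of parts 1)–4) with parameters

$$k_i=\lceil m/2^i\rceil,\qquad n_{0,i}=\lfloor n_0/(4i^2)\rfloor,\qquad \delta_i=\delta/(4i^2).$$

It omits the copies that violate the sample-size condition of Theorem 1. At each iteration, copy $i$ gives a ball centered at its estimate, with the radius $\Gamma$ from that theorem.

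The server retains a further $\lfloor n_0/2\rfloor$ distinct samples, chosen independently of the copies. Their mean gradient is the center of one last ball, of radius

$$\Gamma_0=C\sigma\big(\sqrt{d\ell/n_0}+d\ell/n_0\big).$$

Order the balls by $i$, with this one last. Call a ball *admissible* if it meets all later balls. The estimate $G(\theta_t)$ is the center of an admissible ball of smallest radius.

## IV. Convergence Analysis

We show that every probe is accurate, on one event that covers the entire run. Accuracy of $G$ and convergence then follow.

### A. Scenario 1: Known $p$

For $\theta\in\Theta$ and a unit vector $v$, let $\zeta_{j,i}=\langle v,\nabla f(X_{j,i},\theta)-\nabla F(\theta)\rangle$. Let $\psi(x)=(|x|-\sigma\log n_0)_+$, and define

$$D_j(\theta,v)=\Big|\frac1n\sum_i\zeta_{j,i}\Big|+\Big|\frac1n\sum_i\psi(\zeta_{j,i})-\mathbb E\psi(\zeta)\Big| .$$

Call worker $j$ *typical* for $(\theta,v)$ if $D_j<\varepsilon/2$. This is a property of its true data, whether or not it is honest.

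*Lemma 1:* For a sufficiently large $C_1$, the following holds with probability at least $1-\delta/4$. For all $\theta\in\Theta$, all unit $v$ and all $H\subset[m]$ with $|H|=k$,

$$\sum_{j\in H}D_j(\theta,v)^2\le k\omega^2. \tag{3}$$

On this event, at most $\alpha k/16$ workers are atypical for any given $(\theta,v)$.

*Proof:* Appendix A. ∎

*Lemma 2:* Suppose that $g^*\in\mathbb R^d$ and a set $H$ of $k$ workers satisfy $\sum_{j\in H}\langle v,g^{(j)}-g^*\rangle^2\le k\omega^2$ for all unit $v$. Then some candidate lies within $5\omega\sqrt{q/\alpha}\le q\varepsilon$ of $g^*$.

*Proof:* Appendix B. ∎

The next lemma is deterministic. It is the reason that the number of iterations does not enter our bounds.

*Lemma 3:* For any reports and any verdicts, the index $i$ required by the probe exists. Over the entire run there are at most $4/\alpha$ audits, of which at most $q$ confirm. At any time, at most $k/16$ live workers have used all their batches.

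*Proof:* Appendix C. ∎

*Lemma 4:* Fix the data. With probability at least $1-3\delta/4$, the committee is not discarded and every audit has the following two properties.

1. Fewer than $k/16$ workers with $\bar z_j\ge B+\varepsilon$ pass.
2. The verdict is *confirm* if at least $k/2$ workers pass, and *reject* if at most $k/8$ pass.

*Proof:* Appendix D. ∎

*Proposition 1:* On the events of Lemmas 1 and 4, and as long as at most $p$ workers have been corrupted, every probe returns a value with

$$|y^\circ-\langle v,\nabla F(\theta)\rangle|\le(3q+4)\varepsilon .$$

*Proof:* Appendix E. ∎

We can now state the main result.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $n_0\ge C_2\lambda^4/\alpha$. The algorithm of Table I retains at most $n_0$ samples. With probability at least $1-\delta$, at every iteration by whose end at most $p$ workers have been corrupted,

$$\|G(\theta_t)-\nabla F(\theta_t)\|\le\Gamma:=13q\varepsilon\le C\sigma\left[\lambda\ell\Big(\sqrt{\frac d{\alpha^2N}}+\frac1{\sqrt{\alpha n}}\Big)+\frac{\lambda^5\log n_0}{\alpha n_0}\right]. \tag{4}$$

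This holds even if the attackers choose the points $\theta_t\in\Theta$. Each iteration takes polynomial time. Over the entire run, each worker sends at most $n_0\lceil\log_2n\rceil$ numbers besides its gradients.

*Proof:* We have $h=O(\lambda^2)$, $q=O(\lambda)$ and $s=O\big(\lambda(1+\sigma\log n_0/\varepsilon)\big)$. Hence

$$|\mathcal S_0|\le\frac{2h}\alpha(q+2)s\le\frac{C_3\lambda^4}{\alpha}\Big(1+\frac{\sigma\log n_0}{\varepsilon}\Big)$$

for an absolute constant $C_3$ that does not depend on $C_2$. This is at most $n_0$ if $C_2=\max\{2C_3,4\}$. A worker sends at most $(q+2)s\lceil\log_2n\rceil$ numbers in audits, which gives the communication bound. An iteration needs at most $m+1$ eigendecompositions and $m^2$ probes, and Lemma 3 bounds the number of restarts.

Now work on the events of Lemmas 1 and 4. By (3) and Lemma 2, some candidate $c^*$ is within $q\varepsilon$ of $\nabla F(\theta_t)$. By Proposition 1, its score $\max_v|\langle v,c^*\rangle-y^\circ(v)|$ is at most $(4q+4)\varepsilon$. The selected candidate has no larger score. If it differs from $c^*$, the direction between the two was probed, so their distance is at most $(8q+8)\varepsilon$. The total error is at most $(9q+8)\varepsilon\le13q\varepsilon$, because $q\ge2$. ∎

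*Corollary 1:* Suppose also that at most $p$ workers are corrupted, that $\nabla F$ is $M$-Lipschitz on $\mathbb R^d$, and that $\eta=1/M$. Let $\theta^*$ minimize $F$ over $\Theta$. On the event of Theorem 1, the following hold.

1. If $F$ is $L$-strongly convex, then for all $t$,
$$\|\theta_t-\theta^*\|\le(1-L/M)^t\|\theta_0-\theta^*\|+\Gamma/L .$$
2. Without convexity, the projected gradient $\mathcal G(\theta)=M\big(\theta-\Pi_\Theta(\theta-\nabla F(\theta)/M)\big)$ satisfies, for all $T$,
$$\frac1T\sum_{t<T}\|\mathcal G(\theta_t)\|^2\le\frac{8M\big(F(\theta_0)-F(\theta^*)\big)}{T}+10\Gamma^2 .$$

*Proof:* In case 1, the exact projected gradient step fixes $\theta^*$ and contracts by the factor $1-L/M$. The gradient error adds at most $\Gamma/M$ per step.

In case 2, put $e_t=M(\theta_t-\theta_{t+1})$. The projection inequality gives $\langle G(\theta_t),e_t\rangle\ge\|e_t\|^2$. By smoothness,

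$$F(\theta_{t+1})-F(\theta_t)\le\frac{-\|e_t\|^2/2+\Gamma\|e_t\|}{M}\le\frac{-\|e_t\|^2/4+\Gamma^2}{M}.$$

Sum over $t$ and use $\|\mathcal G(\theta_t)\|\le\|e_t\|+\Gamma$. ∎

*Remark 1:* In [1], the set of at most $p$ attackers may change between iterations, so that no worker is always honest. In that case, use a fresh copy of parts 1)–4) for each of $T$ iterations, with parameters $\lfloor n_0/T\rfloor$ and $\delta/T$. Theorem 1 applies to each copy. In the strongly convex case, $T=\tilde O(M/L)$ suffices, so the dependence on $n_0$ is still $\tilde O(1/n_0)$.

### B. Scenario 2: Unknown $p$

*Theorem 2:* Let Assumptions 1 and 2 hold. The algorithm of Section III-B retains at most $n_0$ samples. With probability at least $1-\delta$, the following hold at every iteration.

1. Whatever the number of attackers, $\|G(\theta_t)-\nabla F(\theta_t)\|\le3\Gamma_0$.
2. If a fraction $\alpha>0$ of the workers is still honest and $n_0\ge C\lambda^6/\alpha$, then the error is also at most the right-hand side of (4), with $\lambda^7$ in place of $\lambda^5$.

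*Proof:* Appendix F. ∎

The server therefore keeps a guarantee of the type proved in [1] when all workers are corrupted. It benefits from honest workers without being told how many there are. Corollary 1 carries over with these bounds in place of $\Gamma$.

## V. Lower Bounds

In this section a *protocol* may use any random rule, independent of the data, to retain at most $n_0$ samples. It may then use unlimited communication and computation, and it knows $p$. We take $f(x,\theta)=\frac12\|\theta-x\|^2$ and let $\Theta$ be the ball of radius $\sigma$ about the origin. Then $L=M=M'=1$.

*Theorem 3:* Let $\alpha\le1/2$ and $\beta=\max\{\alpha,n_0^{-1/2}\}$. For every protocol, there are a distribution satisfying Assumptions 1 and 2 and an attack on at most $p$ workers such that, with probability at least $1/4$, the output satisfies

$$\|\hat\theta-\theta^*\|\ge c\sigma\left[\sqrt{\frac d{\alpha N}}+\frac1{\sqrt n}+\frac{\log(1+\beta^2n_0/2)}{\beta n_0}\right]. \tag{5}$$

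*Proof:* Appendix G. ∎

Fix $\alpha\le1/2$ and $\delta<1/4$. Theorems 1 and 3 show that the minimax error is

$$\tilde\Theta\Big(\sigma\Big[\sqrt{d/N}+1/\sqrt n+1/n_0\Big]\Big).$$

The last term is determined up to a constant factor, and equals $\sigma\log n_0/n_0$. Consider a small target error $\Delta$ that is at least twice the sum of the first two terms of (4). The number of retained samples that is necessary and sufficient is then

$$n_0=\Theta\Big(\frac\sigma\Delta\log\frac\sigma\Delta\Big).$$

In particular, $\tilde O\big(\min\{\sqrt n,\sqrt{N/d}\}\big)$ retained samples give accuracy (1), up to logarithmic factors.

*Remark 2:* For $\alpha<n_0^{-1/2}$, the last term of (5) is of order $\sigma/\sqrt{n_0}$. A variant without interaction, given at the end of Appendix E, attains this term up to logarithmic factors.

The improvement uses overlap with the workers' data, messages beyond ordinary gradients, and secrecy. None of the three can be dropped.

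*Proposition 2:* Let $\alpha\le1/2$ and $n_0\le n/2$. In the worst case, with probability at least $1/10$, the error of any protocol is at least

1. $c\sigma/\sqrt{n_0}$, if $\mathcal S_0$ is instead independent of the workers' data;
2. $c\sigma/\sqrt{n_0}$, if workers answer only requests for $\nabla\overline f^{(j)}(\theta)$;
3. $c\sigma\min\{1,\sqrt{d/n_0}\}$, if the attackers know the retained positions.

*Proof:* Appendix H. ∎

## VI. Conclusion

Against a Byzantine majority, trusted samples that are secretly retained from the workers' data are quadratically more valuable than independent ones. The gain is available in polynomial time, for nonconvex losses, for any number of iterations, and without knowledge of the number of attackers. For a fixed honest fraction it is the best possible.

Two matters remain open. As $\alpha\to0$, the first two terms of (4) exceed those of (5) by a factor $\alpha^{-1/2}$, apart from logarithms, and we do not close this gap. We have also not optimized the constants or the powers of $\lambda$, so the practical size of the gain remains to be measured.

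## Appendix A: Proof of Lemma 1

Fix $(\theta,v)$. Let $\phi$ be 1-Lipschitz and let $\zeta'$ be an independent copy of $\zeta$. Jensen's inequality gives

$$\mathbb Ee^{|\phi(\zeta)-\mathbb E\phi(\zeta)|/(2\sigma)}\le\mathbb Ee^{(|\zeta|+|\zeta'|)/(2\sigma)}\le2 .$$

Bernstein's inequality [19, Thm. 2.8.1] states that an average of $n$ independent centered variables with this property exceeds $C\sigma(\sqrt{t/n}+t/n)$ in absolute value with probability at most $2e^{-t}$. Apply it to $\phi(x)=x$ and to $\phi=\psi$. The workers' data are independent, so the probability that at least $i$ of the $D_j$ exceed $2C\sigma(\sqrt{t/n}+t/n)$ is at most $(4me^{-t})^i$.

To make this uniform, fix $\bar\theta\in\Theta$ and let

$$\Lambda(x)=\|\nabla f(x,\bar\theta)-\nabla F(\bar\theta)\|+2r\big(M'(x)+M'\big).$$

Assumption 1 gives $\mathbb E\zeta^2\le2\sigma^2$, so $\mathbb E\Lambda\le\sigma\sqrt{2d}+4rM'$. By Markov's inequality, with probability at least $1-\delta/8$, every sample has

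$$\Lambda\le\bar\Lambda:=8N(\sigma\sqrt{2d}+4rM')/\delta .$$

In that case,

$$|D_j(\theta,v)-D_j(\theta',v')|\le3\bar\Lambda\big(\|\theta-\theta'\|/(2r)+\|v-v'\|\big).$$

Let $\kappa=\sigma/(6n\bar\Lambda)$. Take a $2r\kappa$-net of $\Theta$ and a $\kappa$-net of the unit sphere. Their product has at most $(3/\kappa)^{2d}\le e^{Cd\ell}$ points, and rounding to it changes $D_j$ by at most $\sigma/n$.

Put $t_i=\ell(1+d/i)$, and use the tail bound with $t$ equal to a large constant multiple of $t_i$. A union bound over the net and over $i\in[m]$ costs at most $\delta/8$. Hence, for all $(\theta,v)$, the $i$th largest of the $D_j$ satisfies

$$D_{(i)}\le C\sigma\big(\sqrt{t_i/n}+t_i/n\big). \tag{6}$$

Summing squares gives

$$\sum_{i\le k}D_{(i)}^2\le C\sigma^2\Big[\frac{\ell(k+d\log(ek))}{n}+\frac{\ell^2(k+d^2)}{n^2}\Big]\le\frac{C\sigma^2\ell^2(k+d)}{n}.$$

Only the last step uses $d\le n$. This proves (3).

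If $x$ workers are atypical, then (3) gives $\min\{x,k\}\,\varepsilon^2/4\le k\omega^2$. Since $\varepsilon\ge8\omega/\sqrt\alpha$, we get $x\le\alpha k/16$. ∎

## Appendix B: The Candidates and Proof of Lemma 2

Let $\nu=\lceil4q/\alpha\rceil$. Start with temporary weights $w_j=1$, which are unrelated to the $u_j$. Let $\bar g$ and $\Sigma$ be the $w$-weighted mean and covariance of the reports. Let $(\gamma_i,e_i)$ be the eigenpairs of $\Sigma$ in decreasing order.

Stop if $\nu>d$ or $\gamma_\nu\le4q\omega^2$. Otherwise compute

$$\tau_j=\sum_{i\le\nu}\langle e_i,g^{(j)}-\bar g\rangle^2/\gamma_i,\qquad \tau_{\max}=\max_{w_j>0}\tau_j,$$

multiply each $w_j$ by $1-\tau_j/\tau_{\max}$, and repeat. Each update sets a weight to zero, so there are at most $m$ updates. On stopping, let $\Pi$ project onto the first $\min\{\nu,d\}$ eigenvectors, and output

$$c_j=\bar g+\Pi(g^{(j)}-\bar g).$$

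Write $W=\sum_jw_j$ and $W_H=\sum_{j\in H}w_j$. We claim that $W_H>0$ and $W_H/k\ge(W/m)^{1/q}$ throughout. This holds initially.

Whenever the claim holds, $W\ge W_H$ gives $(W_H/k)^{q-1}\ge\alpha$, and so $W_H\ge k/2$. The weighted second moment about $g^*$ of the reports in $H$ is then at most $2\omega^2I$. Let $\bar g_H$ be their weighted mean. Since $W_H/W\ge\alpha/2$,

$$\Sigma\succeq\frac\alpha2(\bar g_H-\bar g)(\bar g_H-\bar g)^{\mathsf T}. \tag{7}$$

Suppose that an update is made. The weighted average of $\tau_j$ over all workers is $\nu$. Its weighted average over $H$ has a mean part, at most $2/\alpha$ by (7), and a variance part, at most $2\omega^2\nu/\gamma_\nu$. Each part is at most $\nu/(2q)$. Put $x=\nu/\tau_{\max}\le1$. The update multiplies $W$ by $1-x$. It multiplies $W_H$ by at least $1-x/q$, which is positive and at least $(1-x)^{1/q}$. This proves the claim.

On stopping, (7) gives $\|(I-\Pi)(\bar g_H-\bar g)\|^2\le8q\omega^2/\alpha$. We also have $\|\bar g_H-g^*\|\le\sqrt2\,\omega$. By averaging over $H$, some $j\in H$ has $\|\Pi(g^{(j)}-g^*)\|^2\le\nu\omega^2\le5q\omega^2/\alpha$. For this $j$,

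$$\|c_j-g^*\|^2\le\big(5+(\sqrt8+1)^2\big)\frac{q\omega^2}\alpha\le\frac{25q\omega^2}\alpha .\qquad∎$$

## Appendix C: Proof of Lemma 3

A rejection removes weight $u(A_{i+1})$ and adds weight $u(A_i)-u(A_{i+1})\le u(A_{i+1})$. It therefore does not increase $U$. A confirmation at least halves $U$. In both cases some worker stays live, so $0<U\le m$ at all times.

When an audit is called, $u(A_1)\le U/2$ and $u(A_{q+1})\ge k/2$. If no suitable $i$ existed, we would have $u(A_1)>2^qk/2\ge2m$, which is impossible.

The same two inequalities show that $U\ge k$ before every audit. Hence there are at most $\log_2(2/\alpha)\le q$ confirmations. Each rejection removes at least $k/2$ workers, so there are at most $2/\alpha$ rejections. The total number of audits is at most $2/\alpha+\log_2(2/\alpha)\le4/\alpha$.

For a live worker, the ratio $u_j/U$ starts at $1/m$ and never decreases. It at least doubles whenever the worker is audited and stays live. A live worker that has used all $q+2$ batches thus has $u_j/U\ge2^{q+2}/m\ge16/k$. The ratios sum to one, so there are at most $k/16$ such workers. ∎

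## Appendix D: Proof of Lemma 4

Fix the attackers' randomness as well as the data.

*Property 1.* Condition on the history before an audit, and consider an examined worker $j$. Its next batch has not affected that history, so the indices in the batch are independent and uniform. Define

$$V(I,b)=\max\Big\{\frac{|J|}{|I|}:J\subset I,\ \sum_{i\in J}z_{j,i}\le b\Big\}.$$

The union of feasible sets for the two halves is feasible for $I$. So for every $b'\in[0,b]$,

$$\frac{|I'|}{|I|}V(I',b')+\frac{|I''|}{|I|}V(I'',b-b')\le V(I,b).$$

Given the messages so far, the hidden indices are independent and uniform in their current intervals. The product of $V$ over the $s$ games is therefore a supermartingale. Its final value is the indicator that $j$ passes.

Suppose that $\bar z_j\ge B+\varepsilon$. A feasible set for $([n],nB)$ must omit total mass at least $n\varepsilon$, and hence at least $n\varepsilon/(2B)$ indices. So $j$ passes with probability at most

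$$\big(1-\varepsilon/(2B)\big)^s\le\alpha^2\delta/256 .$$

By Markov's inequality, the probability that at least $k/16$ such workers pass in this audit is at most $\alpha\delta/16$. A union bound over at most $4/\alpha$ audits gives $\delta/4$.

*Property 2.* Now fix all index batches, and leave only $\mathcal C$ random. The committee affects the run only through the verdicts. For a string $\xi$ of verdicts, consider the run whose first verdicts are forced to be $\xi$. Let $P_\xi$ be the set of workers that pass its next audit, if there is one. This set does not depend on $\mathcal C$.

By Lemma 3, each relevant string has length less than $\lfloor4/\alpha\rfloor$ and at most $q$ confirmations. There are at most $(4/\alpha)^{q+1}$ such strings.

If $\rho=1$, then $|\mathcal C|=m\le h/\alpha$ and Property 2 is immediate. Otherwise $\rho k=h$, and Chernoff bounds give

$$\Pr\{|P_\xi\cap\mathcal C|<h/4\}\le e^{-h/16}\quad\text{if }|P_\xi|\ge k/2,$$

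$$\Pr\{|P_\xi\cap\mathcal C|\ge h/4\}\le e^{-h/24}\quad\text{if }|P_\xi|\le k/8.$$

By the choice of $h$, a union bound over all strings costs at most $\delta/4$. Finally, $\Pr\{|\mathcal C|>2h/\alpha\}\le e^{-h/3}\le\delta/4$. ∎

## Appendix E: Proof of Proposition 1

Write $\mu=\langle v,\nabla F(\theta)\rangle$. Assumption 1 gives $\mathbb E\psi(\zeta)\le2\sigma/n_0\le\varepsilon/2$. By the choice of $B$,

$$\operatorname{clip}(x+\varepsilon)\ge x+\varepsilon-\psi(x),\qquad \operatorname{clip}(x-2\varepsilon)\le x-2\varepsilon+\psi(x).$$

Since clip is nondecreasing, every worker satisfies

$$\begin{aligned}\mu\ge a+\varepsilon&\ \Longrightarrow\ \bar z_j\le B-\varepsilon/2+D_j,\\ \mu\le a-2\varepsilon&\ \Longrightarrow\ \bar z_j\ge B+3\varepsilon/2-D_j .\end{aligned} \tag{8}$$

Fix a set $H$ of $k$ workers that are honest up to the end of the probe in question. We show by induction that every audit up to that time satisfies

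$$\mu\ge a+\varepsilon\ \Longrightarrow\ \textit{confirm},\qquad \mu\le a-2\varepsilon\ \Longrightarrow\ \textit{reject}, \tag{9}$$

and removes no typical member of $H$.

By the induction hypothesis and Lemmas 1 and 3, earlier audits have removed at most $(4/\alpha)(\alpha k/16)=k/4$ members of $H$. At most $k/16$ members are atypical for the current $(\theta,v)$. At most $k/16$ live members have no batch left. So more than $k/2$ members of $H$ are live, are typical, and have an unused batch.

Suppose that $\mu\ge a+\varepsilon$. Each of these workers has $y_j>a$, so it is examined. By (8) it has $\bar z_j\le B$, so it passes. By Lemma 4 the verdict is *confirm*.

Suppose that $\mu\le a-2\varepsilon$. By (8), every typical worker has $\bar z_j\ge B+\varepsilon$, whether honest or not. Fewer than $k/16$ of them pass, and at most $k/16$ workers are atypical. By Lemma 4 the verdict is *reject*. This proves (9).

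Now consider the removals, where $a=a_i$.

- After a confirmation, (9) gives $\mu>a_i-2\varepsilon\ge y^\circ+\varepsilon$. The removed workers have $y_j\le y^\circ$.
- After a rejection, (9) gives $\mu<a_i+\varepsilon$. The removed workers have $y_j>a_i+3\varepsilon$.

In both cases a removed worker has $|y_j-\mu|>\varepsilon$. If it is honest, it is atypical. This completes the induction.

When a probe returns, the same count gives more than $k/2$ live workers with $|y_j-\mu|<\varepsilon$. If $|\mu-y^\circ|>(3q+4)\varepsilon$, they would all lie on one side of $y^\circ$ at distance more than $3(q+1)\varepsilon$. The probe would then not have returned. ∎

*The variant in Remark 2.* Retain $n_0$ positions drawn independently and uniformly from all $N$. Let an audit confirm exactly when the average of $z_{j,i}$ over these positions is at most $B+\varepsilon/2$. Assume $n_0\ge C\lambda^2$, and take

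$$\varepsilon=8\omega/\sqrt\alpha+C\sigma\lambda\log n_0/\sqrt{n_0}.$$

By (3), the average of $D_j$ over all workers is at most $\omega<\varepsilon/2$. By (8), the average of $z_{j,i}$ over all $N$ positions is at most $B$ when $\mu\ge a+\varepsilon$, and at least $B+\varepsilon$ when $\mu\le a-2\varepsilon$.

For each forced verdict string, Hoeffding's inequality bounds the probability of a sampling error of at least $\varepsilon/2$ by $2e^{-n_0\varepsilon^2/(8B^2)}$. A union bound over the $(4/\alpha)^{q+1}$ strings gives (9) for all audits, with probability at least $1-\delta/2$. The rest of the argument is unchanged, and the gradient error is at most $13q\varepsilon$.

## Appendix F: Proof of Theorem 2

Since $\sum_i1/(4i^2)<1/2$, at most $n_0$ samples are retained.

Theorem 1 applies to each copy, because the randomness of the other copies is independent and may be given to the attackers. Apply (6) to a single worker holding $\lfloor n_0/2\rfloor$ samples. It shows that the last ball always contains $\nabla F(\theta_t)$, with probability at least $1-\delta/2$. All these events hold together with probability at least $1-\delta$.

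Suppose that $k$ workers are honest. Call a ball *valid* if it is the last ball or if it comes from a copy with $k_i\le k$. Valid balls contain $\nabla F(\theta_t)$, and every ball after a valid one is valid. So valid balls are admissible.

Take a valid ball of radius $R$. The selected ball has radius at most $R$. If the selected ball is valid, the error is at most $R$. Otherwise it precedes the valid ball and meets it, so the error is at most $3R$. Choosing the last ball proves part 1.

For part 2, take the first $i$ with $k_i\le k$. Then $k_i\ge k/2$ and $i=O(\lambda)$. The values of $\lambda$ and $\ell$ for this copy are $O(\lambda)$ and $O(\ell)$, and $n_{0,i}\ge cn_0/\lambda^2$. The copy is therefore not omitted, and (4) bounds its radius as claimed. ∎

## Appendix G: Proof of Theorem 3

It suffices to prove each of the three terms separately. We call a corrupted worker *silent* if its messages do not depend on its data. A Gaussian with covariance at most $\sigma^2I/4$ satisfies Assumption 1.

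We use Le Cam's two-point bound in the following form. Suppose that two worlds have means $\pm\Delta$, and that the server's views are within total variation distance $1/2$. Then in one of the worlds the error is at least $\Delta$ with probability at least $1/4$. One-dimensional examples are placed in the first coordinate.

*First term.* Make all but $k$ workers silent. The server's view depends on at most $kn+n_0\le2kn$ samples. With this many samples from $\mathcal N(\theta,\sigma^2I/4)$, every estimator has error at least $c\sigma\sqrt{d/(kn)}$ with probability at least $1/4$, for some $\theta\in\Theta$ [20, Ch. 15].

*Second term.* Rescale so that the samples are $\mathcal N(\pm\gamma/\sqrt n,1)$, where $\gamma$ is a small constant. Let $Y_j$ be $\sqrt n$ times the mean of worker $j$. Its density $\varphi_\pm$ is that of $\mathcal N(\pm\gamma,1)$.

In world $\pm$, the attackers make worker $j$ silent with probability

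$$1-\frac{\min\{\varphi_+,\varphi_-\}(Y_j)}{\varphi_\pm(Y_j)},$$

independently across workers. Each worker is silenced with probability at most $\gamma$. By Markov's inequality, more than $m/2$ are silenced with probability at most $2\gamma$. In that case the attackers do nothing instead, which changes each view by at most $2\gamma$ in total variation.

Consider the attack without this exception. Condition on the retained positions, and let $s_j$ of them belong to worker $j$. Reveal to the server which workers are silent, together with all data of the others. Since $Y_j$ is sufficient, the part of the law on which $j$ is not silent is the same in both worlds.

On the silent part, $Y_j$ has sub-density $\varphi_+-\varphi_-$ on $(0,\infty)$ in world $+$, and the mirror image in world $-$. Given $Y_j=y$, the retained samples are Gaussian with mean $y\mathbf 1/\sqrt n$ and covariance $I-\mathbf 1\mathbf 1^{\mathsf T}/n$. The squared Hellinger distance, defined as one minus the affinity, between the laws for $y$ and $-y$ is at most

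$$\min\Big\{1,\frac{y^2s_j}{2(n-s_j)}\Big\}\le\frac{(2+y^2)s_j}{n}.$$

By joint convexity, worker $j$ contributes squared Hellinger distance at most

$$\frac{s_j}n\int_0^\infty(2+y^2)(\varphi_+-\varphi_-)\,dy\le\frac{C\gamma s_j}{n}.$$

The workers are independent and $\sum_js_j\le n$. The two views are thus within total variation distance $\sqrt{2C\gamma}+4\gamma$, which is at most $1/2$ for small $\gamma$.

*Third term.* Put

$$\pi=\frac1{\beta^2n_0},\qquad \tau=\frac1{10\beta n_0}\le\frac\pi{10},\qquad x_0=\sigma\log\Big(1+\frac1{2\pi}\Big).$$

Let $P_\pm$ give mass $(\pi\pm\tau)/2$ to $x_0$, mass $(\pi\mp\tau)/2$ to $-x_0$, and the remaining mass to $0$. The means are $\pm\tau x_0$. Assumption 1 holds because

$$\mathbb Ee^{|X-\mathbb EX|/\sigma}\le\tfrac32e^{\tau/(2\pi)}<2 .$$

The total variation distance between $P_+$ and $P_-$ is $\tau$, and $\chi^2(P_+\|P_-)\le5\tau^2/\pi$.

At every position, independently draw a pair $(X^+,X^-)$ with these marginals and with $\Pr\{X^+\ne X^-\}=\tau$. In world $\pm$, the true data are $X^\pm$. The attackers can generate the other member of each pair from its conditional law.

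Choose disjoint sets $H_+$ and $H_-$ of $k$ workers uniformly at random. In both worlds, $H_+$ follows the protocol on $X^+$, $H_-$ follows it on $X^-$, and all other workers are silent. The set $H_\pm$ is honest in world $\pm$.

The two worlds differ only in the retained values. The expected number of retained positions in $H_+\cup H_-$ is at most $2\alpha n_0$. So all retained values there agree, except with probability at most $2\alpha n_0\tau\le1/5$.

The retained values of silent workers are independent of the data that drive the other workers. By Pinsker's inequality, they contribute total variation distance at most $\sqrt{5n_0\tau^2/(2\pi)}<1/5$. The two-point bound now gives error at least $\tau x_0$, which is the last term of (5) up to a constant. ∎

## Appendix H: Proof of Proposition 2

Rescale to unit Gaussian noise. Use random disjoint sets $H_+$ and $H_-$ of $k$ workers, with all other workers silent.

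*Parts 1 and 2.* Let the mean be $\pm\Delta$, where $\Delta=c/\sqrt{n_0}$. In world $\pm$, the workers in $H_\mp$ shift all their data by $\mp2\Delta$ and then follow the protocol. For given noise values, the workers behave identically in both worlds.

In part 1, only the law of $\mathcal S_0$ differs, and its Kullback–Leibler divergence is $2n_0\Delta^2$.

In part 2, the replies depend only on each worker's average noise. Given these averages, the retained samples are Gaussian with covariance at least $I/2$, since $n_0\le n/2$. Their means differ by $2\Delta$ in each entry, so the divergence is at most $4n_0\Delta^2$.

In both parts, Pinsker's inequality and the two-point bound apply when $c$ is small.

*Part 3.* Draw the mean $\theta$ uniformly from $\{\pm\Delta\}^d$, where $\Delta=c/\sqrt{\max\{n_0,d\}}$. The attackers draw $\theta'$ independently from the posterior given $\mathcal S_0$. The workers in $H_+$ are honest. Those in $H_-$ replace their samples at non-retained positions by draws from $\mathcal N(\theta',I)$, and then follow the protocol.

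Given $\mathcal S_0$, the two groups, together with their means and data, are exchangeable. The exchange leaves the server's view unchanged. Hence $\|\hat\theta-\theta\|$ and $\|\hat\theta-\theta'\|$ have the same law.

In each coordinate, $\theta$ and $\theta'$ differ with probability at least the Bayes error, which is at least $1/3$ for small $c$. So they differ in at least $d/6$ coordinates with probability at least $1/5$. By the triangle inequality, $\|\hat\theta-\theta\|\ge\Delta\sqrt{d/6}$ with probability at least $1/10$. ∎

## References

[1] X. Cao and L. Lai, "Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *Proc. NeurIPS*, 2017.

[3] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

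[4] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. ICML*, 2018.

[5] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. ICML*, 2019.

[6] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," in *Proc. NDSS*, 2021.

[7] G. Molodtsov *et al.*, "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614.

[8] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[9] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao, "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

[10] G. N. Rothblum, S. Vadhan, and A. Wigderson, "Interactive proofs of proximity: Delegating computation in sublinear time," in *Proc. STOC*, 2013.

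[11] G. Goldberg and G. N. Rothblum, "Sample-based proofs of proximity," in *Proc. ITCS*, 2022.

[12] A. Juels and B. S. Kaliski, "PORs: Proofs of retrievability for large files," in *Proc. ACM CCS*, 2007.

[13] R. Canetti, B. Riva, and G. N. Rothblum, "Refereed delegation of computation," *Inform. Comput.*, vol. 226, 2013.

[14] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," *IEEE Trans. Inf. Theory*, 2025.

[15] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian, "List-decodable mean estimation in nearly-PCA time," in *Proc. NeurIPS*, 2021.

[16] I. Diakonikolas, D. M. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," in *Proc. STOC*, 2018.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. NeurIPS*, 2015.

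[18] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge Univ. Press, 2019.
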